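# Why the Target Reaches the Edge of Stability: Alignment Shift in Deep Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Cohen and Li observed that larger learning rates move the training target toward the leading eigenvectors of the Neural Tangent Kernel (NTK). Existing theory for this *alignment shift* covers two-layer linear networks, under assumptions on the trajectory. We prove it for nonlinear networks of any depth and width that have a homogeneous body and a linear last hidden layer.

Start Gradient Descent (GD) at any global minimum and raise the learning rate slowly, with vanishingly small noise. Under smoothness and nondegeneracy conditions, training keeps returning to a minimum until the eigenvectors at the Edge of Stability carry at least a $(1-\varepsilon)/L$ fraction of the target's energy. Here $L$ is the degree of homogeneity. The constant does not depend on the data, the width or the starting point, and it is $1/2$ at every depth for weight-normalized bodies. Without the linear layer no such absolute bound holds in general, and we prove that the NTK instead becomes at least as aligned as the average of its layers. The results also hold for random labels.

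## 1 Introduction

The NTK [2] describes how GD changes the predictions of a network. To first order, a step with learning rate $\eta$ acts on the error as

$$F_{t+1}-y\approx (I-\eta K_t)(F_t-y),$$

where $F_t$ is the output, $y$ the target and $K_t$ the NTK. The top eigenvalue of $K_t$, the *sharpness*, limits the learning rate. The position of $y$ in the spectrum decides how fast the target is learned.

The first quantity is well studied. At the Edge of Stability (EoS), GD holds the sharpness near $2/\eta$ [3]. Jiang, Cohen and Li [1] turned to the second. In fully-connected networks, convolutional networks and transformers, they found that larger learning rates put more of the target on the leading eigenvectors. They analyzed this in a two-layer linear network and left multi-layer nonlinear networks open. In such networks all eigenvectors move, several may oscillate at once, and the definition of sharpness makes no reference to the labels.

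We measure the shift in two ways. Let $K\neq0$ be positive semidefinite with orthonormal eigenvectors $u_i$, eigenvalues $\lambda_i$ and top eigenvalue $S$. Let $\hat y=y/\|y\|$.

**Definition 1 (Edge Alignment).** For $\varepsilon\ge0$, let $A_\varepsilon(K)=\sum_{i:\,\lambda_i\ge(1-\varepsilon)S}\langle u_i,\hat y\rangle^2$.

**Definition 2 (Target Level).** Let $\rho(K)$ be the largest $\rho$ with $K\succeq\rho S\,\hat y\hat y^T$. If $K$ is invertible, $1/\rho(K)=S\,\hat y^TK^{-1}\hat y$.

Both lie in $[0,1]$. The first sums the individual eigenvector alignments of [1] over the top of the spectrum. The second controls the rest of the spectrum: eigenvalues below $uS$ carry at most $u/\rho$ of the target's energy. It also shows that the Kernel Target Alignment $\mathrm{KTA}=\hat y^TK\hat y/\|K\|_F$ [4] is at least $\rho$ times the largest value any target could have for that kernel. We study the following question:

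> *As the learning rate grows, must the target of a deep nonlinear network end up on the eigenvectors at the Edge of Stability?*

### 1.1 Overview of Our Main Contributions

1. For networks with a homogeneous body and a linear last hidden layer, the answer is yes. During a slow warm-up, GD cannot break down before $\rho\cdot A_\varepsilon\ge(1-\varepsilon)/L$ (Theorem 2). We assume no low-rank structure, no eigengap and nothing about the trajectory.

2. Every minimum that is stable at learning rate $\eta$ has $\rho\ge(\eta/\eta_{\max})^L/(eL)$. Every locally flattest minimum has a top eigenvector with alignment at least $1/L$ (Theorem 1). These statements include ReLU networks.

3. Without the linear layer, we give a ReLU network whose alignment is $O(n^{-2})$ at all parameters with nonzero pre-activations, where $n$ is the sample size (Proposition 2). For smooth networks without that layer, warm-up still finds the best-aligned combination of the layer kernels up to a factor $L$ (Theorem 3).

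## 2 Related Work

**Alignment between the NTK and the target.** Growth of alignment during training was observed in [5]. For linear networks with small initialization, [6] showed that the NTK develops a low-rank component along the target. The closest work is [1]. It writes the NTK of a two-layer linear network as the data kernel plus a rank-one term, and shows that this term gains weight over an oscillation cycle. That analysis assumes rank-one weights, bounds on the sharpness and the loss, and a particular data spectrum. The same structure is used for weight decay in [7]. We know of no earlier theorem linking the learning rate to eigenvector alignment at EoS in a nonlinear network.

**Dynamics at EoS.** Oscillations reduce the sharpness [8], an effect modeled by central flows [9] and derived formally in [10]. This is also how warm-up makes larger learning rates usable [15]. Rigorous analyses near a manifold of minima include [11] for modified versions of GD, [12, 13] near flattest minima, and [14] at the threshold with a simple top eigenvalue. Our Lemma 3 uses the same tangent and normal coordinates. Our Lemma 4 adapts the coupling argument of [22]. Those works do not study where the target lies in the spectrum.

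**Symmetry and flatness.** Rescaling layers changes the sharpness [16], and flattest minima of linear networks have balance properties [17, 18]. Rescaling symmetries give conservation laws for gradient flow [19], which finite steps and gradient noise break [20, 26]. Our homogeneity assumption is a form of the quasi-homogeneity of [21]. The new ingredient here is a curve of minima that shrinks the whole NTK except for one rank-one term along the target.

## 3 Theoretical Analysis on Deep Nonlinear Networks

### 3.1 Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of vectors and parameters, and for the operator norm of kernels. The factor $n^{-1/2}$ is absorbed into outputs and labels, so the loss is $\mathcal L(\theta)=\frac12\|F(\theta)-y\|^2$ with $y\neq0$. The NTK is $K=JJ^T$ with $J=DF(\theta)$, and $S(\theta)=\|K(\theta)\|$. On the set of global minima $M=\{F=y\}$, the sharpness $S$ is the top eigenvalue of the Hessian. A minimum is *stable at $\eta$* if $\eta S\le2$. Put

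$$S_{\min}=\inf_MS,\qquad \eta_{\max}=2/S_{\min}.$$

For nonsmooth networks, statements about minima refer to those at which the body is differentiable.

**Model setup.** A body with parameter blocks $\omega=(\omega_j)$ computes features $\Phi(\omega)\in\mathbb R^{d_h\times n}$. A linear layer $V\in\mathbb R^{m\times d_h}$ and a readout $a\in\mathbb R^m$ follow:

$$F(\theta)=\Phi(\omega)^TV^Ta,\qquad\theta=(\omega,V,a).$$

All parameters are trained, and $m\ge1$ is arbitrary. The case $m=1$ is an ordinary network with a trainable output scale. If $\Phi$ is invariant under positive rescaling of a block, the points where that block vanishes may be excluded from the parameter space.

**Assumption 1.** There are exponents $k_j\ge1$ and $D\ge0$ such that $\Phi\big((t^{k_j}\omega_j)_j\big)=t^D\Phi(\omega)$ for all $t>0$. We set $L=D+2$ and $k=\max\{L-1,\max_jk_j\}$.

This covers the following bodies.

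- The two-layer linear network of [1] has $\Phi\propto X$ and $L=2$.
- For fully-connected or convolutional ReLU bodies, $L$ is the total number of layers. Weights have exponent $1$, and a bias in layer $l$ has exponent $l$.
- VGG and ResNet bodies with ReLU and an affine batch or group normalization after every convolution have $L=3$ at every depth, when the normalization is exact.
- Any body whose blocks enter only through $\omega_j/\|\omega_j\|$ has $L=2$ at every depth. It may contain GELU units or softmax attention.

For the warm-up dynamics we also need regularity.

**Assumption 2.** $\Phi$ is locally Lipschitz and is $C^4$ near $M$. Moreover $K\succ0$ on $M$, and $S_{\min}>0$.

Appendix C.1 verifies this in three cases: the model of [1], smooth weight-normalized bodies, and bias-free ReLU networks whose kink is rounded by an arbitrarily small amount. In the last two cases it holds for almost every $y$, on any inputs. In the last case it also holds for all $\pm1$ labels on linearly independent inputs.

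### 3.2 Alignment at Stable Minima

The analysis rests on one curve.

**Lemma 1.** *Under Assumption 1, let $\theta\in M$, $K=K(\theta)$ and $Q=yy^T/\|a\|^2$. Then $0\preceq Q\preceq K$. There is a curve $\theta(s)\in M$, $s\ge0$, along which no body block decreases in norm, such that*

$$\|\theta(s)-\theta\|\le(e^{ks}-1)\|\theta\|,\qquad K(\theta(s))\preceq e^{-2s}\big[K+(e^{2Ls}-1)Q\big].\tag{1}$$

When all $k_j=1$, the second relation is an equality. The NTK along the curve is then, up to scale, a fixed matrix plus a growing multiple of $yy^T$. This is the structure that [1] derives for linear networks. GD need not follow the curve, and we use it only for comparison.

The curve lowers the sharpness unless $Q$ makes up a large share of the top eigenvalue.

**Definition 3.** For $\zeta\in(0,1)$, a minimum is *$\zeta$-balanced* if some unit vector $z$ satisfies $z^TKz\ge(1-\zeta)S$ and $z^TQz\ge(1-\zeta)S/L$.

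**Lemma 2.** *If $\theta$ is not $\zeta$-balanced, then $S(\theta(s))\le e^{-\zeta s}S(\theta)$ for all $s\ge0$ with $e^{2Ls}\le1+\zeta/2$.*

**Theorem 1.** *Under Assumption 1, let $\theta\in M$.*

*(A). If $\theta$ is stable at $\eta$, then $\rho(K)\ge\dfrac1{eL}\Big(\dfrac{\eta}{\eta_{\max}}\Big)^L$.*

*(B). If $\theta$ locally minimizes $S$ on $M$, then some unit top eigenvector $u$ of $K$ satisfies $\rho(K)\,\langle u,\hat y\rangle^2\ge1/L$.*

*(C). If $\theta$ locally minimizes $\operatorname{tr}K$ on $M$, then $\mathrm{KTA}\ge1/L$.*

Part (A) applies to any run that ends at a stable minimum, whatever its initialization or schedule. The constant in (B) is optimal for $L=2$ (Appendix C.2). Part (C) concerns the quantity that SGD with label noise decreases along $M$ [23].

### 3.3 Alignment Shift During Warm-up

Theorem 1 does not say that GD ever reaches an aligned minimum. We now prove that it does.

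Let $\theta_0\in M$ be any minimum that is stable at $\eta_0>0$, for instance one found with a small learning rate. Fix $\nu>1$, put $\Lambda=2\eta_{\max}/\eta_0$, and run a linear warm-up for $\lfloor\Lambda N\rfloor$ steps:

$$\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t)+N^{-\nu}\xi_t,\qquad\eta_t=\eta_0(1+t/N).\tag{2}$$

The $\xi_t$ are independent and uniform in the unit ball. Some perturbation is necessary, because $\theta_0$ is a fixed point of GD. The total length of all perturbations tends to zero as $N\to\infty$. The schedule ends beyond $\eta_{\max}$, where no minimum is stable.

Write $K_t=K(\theta_t)$, $S_t=S(\theta_t)$ and $\ell=\lceil\log^2N\rceil$. A time $t$ is *settled* if $t=0$, or if $\mathcal L(\theta_s)\le N^{-1/2}$ for all $t\le s\le t+\ell$. The target is *$\varepsilon$-at the edge* at time $t$ if

$$|\eta_tS_t-2|\le\varepsilon\qquad\text{and}\qquad\rho(K_t)\,A_\varepsilon(K_t)\ge\frac{1-\varepsilon}L.\tag{3}$$

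Since $\rho$ and $A_\varepsilon$ are at most $1$, each is then at least $(1-\varepsilon)/L$.

**Theorem 2.** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1)$ and $R>0$. With probability tending to $1$ as $N\to\infty$, the run (2) has the following properties.*

*(A). There is a settled time $T$ at which the target is $\varepsilon$-at the edge, and $\mathcal L(\theta_t)\le\varepsilon$ for all $t\le T$.*

*(B). If $\|\theta_t\|\le R$ at the last settled time of the run, then the target is $\varepsilon$-at the edge at that time.*

*(C). At every settled time with $\|\theta_t\|\le R$, we have $\rho(K_t)\ge\dfrac{1-\varepsilon}{eL}\Big(\dfrac{\eta_t}{\eta_{\max}}\Big)^L$.*

Part (A) says that the shift always happens, and it needs no bound on the iterates. Part (B) describes the final NTK at the largest learning rate at which training still fits the data.

The proof uses two lemmas. Let $\pi$ be the nearest-point projection onto $M$. The first lemma shows that a minimum with stability margin $\gamma$ traps GD within a radius of order $\sqrt\gamma$. This ball can contain unstable minima.

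**Lemma 3.** *Under Assumption 2, fix a compact set $\mathcal K\subset M$ and a compact range of positive learning rates. There are $c,\kappa>0$ such that each $\theta^*\in\mathcal K$ has a function $U$ on a neighborhood of fixed size, with a fixed Lipschitz constant, satisfying*

$$\tfrac12\|\theta-\theta^*\|^2\le U(\theta)\le2\|\theta-\pi(\theta)\|^2+2\|\pi(\theta)-\theta^*\|^2.$$

*Whenever $\gamma\in(0,1]$, $\eta S(\theta^*)\le2-\gamma$ and $\|\theta-\theta^*\|\le c\sqrt\gamma$,*

$$U\big(\theta-\eta\nabla\mathcal L(\theta)\big)\le U(\theta)-\tfrac{\kappa\gamma}2\|\theta-\pi(\theta)\|^2.$$

**Lemma 4.** *Fix $\delta\in(0,1)$ and $R>0$. With probability tending to $1$, every settled time with $\|\theta_t\|\le R$ satisfies $\eta_tS(\pi(\theta_t))\le2+\delta$.*

These combine as follows. If the current minimum is not balanced, Lemma 2 supplies a minimum with margin $\delta$ at distance $O(\delta\|\theta\|)$. This distance is much smaller than $\sqrt\delta$, so Lemma 3 makes GD settle again at a larger learning rate. Each repetition multiplies $\|\theta\|$ by $1+O(\delta)$, with a constant that does not depend on the derivatives of the network. The iterates therefore stay in a ball that is known in advance. The repetitions cannot continue past $\eta_{\max}$, so a balanced minimum must occur. Appendix B gives the details.

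### 3.4 Constant Learning Rates

The same constant appears for plain GD with ReLU bodies and large losses, if the head starts at rank one as in [1]. Let $E_t=F(\theta_t)-y$.

**Proposition 1.** *Under Assumption 1, suppose $a_0\ne0$ and $V_0=a_0v^T$ for some $v$. Run GD without noise at any constant learning rate, with $\Phi$ differentiable at the iterates. The readout's part of the NTK then has range spanned by a unit vector $f_t$ (arbitrary if that part is zero), and $F(\theta_t)$ is a multiple of $f_t$. If the iterates are bounded and $\sum_t\|\nabla\mathcal L(\theta_t)\|^2=\infty$, then*

$$\liminf_{T\to\infty}\frac{\sum_{t<T}S_t\langle E_t,f_t\rangle^2}{\sum_{t<T}E_t^TK_tE_t}\ge\frac1L.$$

When $E_t$ is a top eigenvector, the ratio is a weighted average of $\cos^2(E_t,f_t)$. Thus a bounded run can oscillate along its top eigenvector forever only if that eigenvector overlaps the output. As in [1], the term responsible is the one of order $\eta^2$.

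### 3.5 Summary and Discussion

**Size of the shift.** Suppose a kernel is independent of isotropic random labels and has $r$ eigenvalues above $(1-\varepsilon)S$. Its expected edge alignment is $r/n$. Theorem 2 reaches $(1-\varepsilon)/L$ from any start. It does not bound the number of eigenvalues at the edge, so the gain may come from lifting the target, from flattening the rest of the spectrum, or from both.

**Connection to generalization.** In the examples of Appendix C.1, Theorem 2 applies almost surely to Gaussian labels that are independent of the inputs, provided the network can fit them. The trained kernel then has $S\,\hat y^TK^{-1}\hat y\le L/(1-\varepsilon)$, although there is nothing to learn. So neither this quantity nor the edge alignment can certify generalization by itself. This complements the experiments with shuffled labels in [24].

## 4 Networks Without a Linear Last Hidden Layer

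Write $\mathsf a(K)=\hat y^TK\hat y/\|K\|$. It satisfies $\mathsf a(K)\ge\rho(K)$ and $\mathsf a(K)\ge(1-\varepsilon)A_\varepsilon(K)$. Some condition on the architecture is needed for an absolute bound.

**Proposition 2.** *Let $n$ be divisible by $4$. Take $n$ equally spaced inputs on the unit circle, with alternating labels $\pm1$. A bias-free two-layer ReLU network of width $n$ can fit them. At every width, and at every parameter with nonzero pre-activations, $\mathsf a(K)\le4\pi^2/n^2$.*

What survives in general is a comparison with the layer kernels. Suppose $F$ is positively homogeneous of degree one in each of $L\ge2$ layers separately. Write $K=\sum_lK^{(l)}$ for the decomposition by layers.

**Theorem 3.** *Suppose such a network satisfies Assumption 2, with $F$ in place of $\Phi$. Then Theorem 2(A) and (B) hold with the second condition in (3) replaced by*

$$\frac{K_t}{\|K_t\|}\succeq\frac{1-\varepsilon}L\sum_{l=1}^L\frac{K_t^{(l)}}{\|K_t^{(l)}\|}.$$

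*In particular, at those times,*

$$\mathsf a(K_t)\ge\frac{1-\varepsilon}L\sum_l\mathsf a\big(K_t^{(l)}\big)\ge\frac{1-\varepsilon}L\max_{w\ge0,\,w\ne0}\mathsf a\Big(\sum_lw_lK_t^{(l)}\Big).$$

At a general minimum, one poorly aligned layer can dominate the NTK. Warm-up removes this imbalance. It solves an operator-norm version of the kernel combination problem of [4] up to a factor $L$. In particular, one well-aligned layer suffices to align the whole NTK.

## 5 Conclusion and Future Work

For deep homogeneous networks with a linear last hidden layer, slow warm-up can continue as long as the target is away from the edge. The alignment shift is therefore unavoidable, and its size is controlled by the degree of homogeneity alone.

Three things remain unproved.

1. We obtain an increasing lower bound on the target level and a guarantee at the endpoint. We do not show that alignment is monotone in $\eta$.
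2. Theorems 2 and 3 need smoothness near $M$ and give no explicit warm-up length. Exact ReLU networks are covered only by Theorem 1 and Proposition 1.
3. Bodies that are neither homogeneous nor weight-normalized, such as standard GELU networks, are not covered.

## Appendix A: Proofs Based on Symmetry

### A.1 Proof of Lemma 1

Since $y\ne0$, we have $a\neq0$. Let $P=aa^T/\|a\|^2$, $P^\perp=I-P$ and $w=V^Ta$. Let $K_j$ be the part of the NTK that comes from $\omega_j$. Then

$$K=\sum_jK_j+\|a\|^2\Phi^T\Phi+\Phi^TV^TP^\perp V\Phi+\Phi^TV^TPV\Phi.\tag{4}$$

All terms are positive semidefinite, and on $M$ the last equals $Q$. Define

$$\omega_j(s)=e^{k_js}\omega_j,\qquad V(s)=\big(e^sP+e^{-(D+1)s}P^\perp\big)V,\qquad a(s)=e^{-(D+1)s}a.$$

Then $\Phi(s)=e^{Ds}\Phi$ and $w(s)=e^{-Ds}w$, so $F=\Phi^Tw$ is unchanged. The curve multiplies orthogonal components of $\theta$ by factors between $e^{-ks}$ and $e^{ks}$. This gives the distance bound.

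By Assumption 1, $\partial\Phi/\partial\omega_j$ is multiplied by $e^{(D-k_j)s}$. Hence $K_j$ is multiplied by $e^{-2k_js}\le e^{-2s}$. The second and third terms of (4) are multiplied by $e^{-2(D+1)s+2Ds}=e^{-2s}$. The last is multiplied by $e^{2(D+1)s}=e^{-2s}e^{2Ls}$. Adding the terms gives (1). ∎

### A.2 Proof of Lemma 2

Put $b=e^{2Ls}-1\le\zeta/2$, and let $z$ be a unit vector. If $z^TKz<(1-\zeta)S$, then $z^T(K+bQ)z\le(1-\zeta+b)S\le S$. Otherwise $z^TQz<(1-\zeta)S/L$, because $\theta$ is not balanced. In both cases,

$$z^T(K+bQ)z\le\big(1+b(1-\zeta)/L\big)S.$$

Now $b\le2Lse^{2Ls}\le2Ls(1+\zeta/2)$ and $(1-\zeta)(1+\zeta/2)\le1-\zeta/2$. By (1),

$$S(\theta(s))\le e^{-2s}e^{2s(1-\zeta/2)}S=e^{-\zeta s}S.\qquad∎$$

### A.3 Proof of Theorem 1

Let $\alpha=\|y\|^2/\|a\|^2$ and $\rho_0=\alpha/S$. Since $Q\preceq K$, we have $\rho(K)\ge\rho_0$.

(A). If $\rho_0\ge1/(L-1)$, the claim holds because $\eta\le\eta_{\max}$. Otherwise, (1) with $t=e^{2s}\ge1$ gives $S_{\min}\le S(t^{-1}+\rho_0t^{L-1})$. Choosing $t^L=1/((L-1)\rho_0)$ yields

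$$\Big(\frac{S_{\min}}S\Big)^L\le L\Big(\frac L{L-1}\Big)^{L-1}\rho_0\le eL\rho_0.$$

Stability gives $S_{\min}/S\ge\eta/\eta_{\max}$.

(B). By Lemma 2, a local minimizer is $\zeta$-balanced for every $\zeta$. Let $\zeta\to0$ and take a limit $u$ of the corresponding vectors $z$. Then $u^TKu=S$ and $\alpha\langle u,\hat y\rangle^2\ge S/L$.

(C). Taking traces in (1) gives $\operatorname{tr}K\le e^{-2s}[\operatorname{tr}K+(e^{2Ls}-1)\alpha]$ for small $s>0$. Differentiating at $s=0$ gives $L\alpha\ge\operatorname{tr}K$. Hence $\mathrm{KTA}\ge\alpha/\operatorname{tr}K\ge1/L$. ∎

### A.4 Proof of Proposition 1

We have $\nabla_a\mathcal L=V\Phi E$ and $\nabla_V\mathcal L=a(\Phi E)^T$. By induction, $a_t=c_tu$ and $V_t=uv_t^T$ for a fixed unit vector $u$. So the readout's kernel is $g_tg_t^T$ with $g_t=\Phi_t^Tv_t$, and $F(\theta_t)=c_tg_t$. Since $g_tg_t^T\preceq K_t$,

$$\|\nabla_a\mathcal L(\theta_t)\|^2=\langle g_t,E_t\rangle^2\le S_t\langle f_t,E_t\rangle^2.$$

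Let $\Psi=\sum_jk_j\|\omega_j\|^2+\|V\|^2-(L-1)\|a\|^2$. Euler's identity gives

$$\sum_jk_j\langle\omega_j,\nabla_{\omega_j}\mathcal L\rangle=D\langle E,F\rangle,\qquad\langle V,\nabla_V\mathcal L\rangle=\langle a,\nabla_a\mathcal L\rangle=\langle E,F\rangle.$$

So the terms of order $\eta$ cancel in $\Psi_{t+1}-\Psi_t$. Using $k_j\ge1$,

$$\Psi_{t+1}-\Psi_t\ge\eta^2\big(\|\nabla\mathcal L\|^2-L\|\nabla_a\mathcal L\|^2\big)\ge\eta^2\big(E_t^TK_tE_t-LS_t\langle f_t,E_t\rangle^2\big).$$

Sum over $t<T$. The left side stays bounded, while $\sum_tE_t^TK_tE_t=\sum_t\|\nabla\mathcal L\|^2$ diverges. ∎

## Appendix B: Detailed Analysis of the Warm-up Dynamics

### B.1 Conventions

By Assumption 2, $M$ is a $C^4$ submanifold. The nearest-point projection onto a $C^4$ submanifold is $C^3$ in a tubular neighborhood [25]. At $p\in M$, the derivative $D\pi(p)$ is the orthogonal projector $P_p$ onto the tangent space, and $\pi(p+x)=p$ for small normal vectors $x$. The Hessian $\nabla^2\mathcal L(p)=J^TJ$ vanishes on the tangent space and has the eigenvalues of $K(p)$ on the normal space. Near a compact subset of $M$, the loss is comparable to $\|\theta-\pi(\theta)\|^2$.

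The noise has a density, so almost surely $F$ is differentiable at every iterate. For a scale-invariant block the gradient is orthogonal to the block, so a gradient step cannot decrease its norm. The noise changes that norm by $o(1)$ over the whole run. Thus every iterate with $\|\theta_t\|\le R$ lies in the compact set

$$\mathcal C=\{\theta:\ \|\theta\|\le2R,\ \ \|\omega_j\|\ge\tfrac12\|\omega_{j,0}\|\text{ for each scale-invariant block}\},$$

and stays a fixed distance from its boundary. At settled times such iterates have $\|\theta_t-\pi(\theta_t)\|=o(1)$, by compactness. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $t$.

### B.2 Proof of Lemma 3

Constants in $O(\cdot)$ depend only on $\mathcal K$ and the range of learning rates. Choose $\kappa\in(0,1]$ with $\eta K\succeq\kappa I$ on $\mathcal K$ throughout that range. Write

$$p=\pi(\theta),\quad x=\theta-p,\quad\tau=p-\theta^*,\quad r=\|x\|+\|\tau\|\le3\|\theta-\theta^*\|.$$

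With $\mathcal T=\nabla^3\mathcal L(\theta^*)$ and $S_*=S(\theta^*)$, define

$$U(\theta)=\|x\|^2+2\|\tau\|^2+\mathcal T[x,x,x]/S_*.$$

Near $\theta^*$ the cubic term is at most $\|x\|^2/4$ in absolute value. This gives both stated bounds on $U$.

Let $B=2I-\eta\nabla^2\mathcal L(p)$, $B_*=2I-\eta\nabla^2\mathcal L(\theta^*)$ and $q=x^TB_*x$. With $\gamma_*=2-\eta S_*\ge\gamma$, we have $\gamma_*I\preceq B_*\preceq2I$. Therefore

$$\gamma_*\|x\|^2\le q,\qquad\|B_*x\|^2\le2q,\qquad\|Bx-B_*x\|=O(r\|x\|).\tag{5}$$

**One step.** Taylor expansion at $p$ gives the next iterate

$$\theta^+=p+(Bx-x)+e,\qquad e=-\tfrac\eta2\mathcal T[x,x,\cdot]+O(r\|x\|^2).$$

The vector $Bx-x$ is normal at $p$. So $\pi(p+Bx-x)=p$, and the derivative of $\pi$ at that point is $P_p+O(\|x\|)$. Hence

$$p^+=p+P_pe+O(\|x\|^3),\qquad x^+=Bx-x+(I-P_p)e+O(\|x\|^3).$$

**Tangent part.** Since $p$ and $\theta^*$ both lie on $M$, we have $P_p\tau=\tau+O(\|\tau\|^2)$. Also $B_*-B=\eta\mathcal T[\tau,\cdot,\cdot]+O(\|\tau\|^2)$. Thus

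$$\|\tau^+\|^2-\|\tau\|^2=-\eta\mathcal T[\tau,x,x]+O(r^2\|x\|^2)=x^TBx-q+O(r^2\|x\|^2).$$

**Normal part.** Using again that $Bx-x$ is normal,

$$\|x^+\|^2-\|x\|^2=-2x^TBx+\|Bx\|^2+\eta\mathcal T[x,x,x]+O\big(\|Bx\|\|x\|^2+r^2\|x\|^2\big).$$

**Cubic part.** Since $x^+=-x+Bx+O(\|x\|^2)$,

$$\mathcal T[x^+,x^+,x^+]-\mathcal T[x,x,x]=-2\mathcal T[x,x,x]+O\big(\|Bx\|\|x\|^2+\|x\|^4\big).$$

**Sum.** Add the three parts with their weights in $U$. The terms $x^TBx$, whose sign is unknown, cancel. The coefficient of $\mathcal T[x,x,x]$ is $\eta-2/S_*=-\gamma_*/S_*$, so this term is $O(rq)$. By (5),

$$U(\theta^+)-U(\theta)=-2q+\|B_*x\|^2+O\big(r\|x\|\sqrt q+r^2\|x\|^2+rq\big).$$

The eigenvalues of $B_*$ lie in $[0,2-\kappa]$ on the normal space at $\theta^*$, and equal $2$ on the tangent space. Hence

$$\|B_*x\|^2\le(2-\kappa)q+2\kappa\|P_{\theta^*}x\|^2,$$

and $P_{\theta^*}x=(P_{\theta^*}-P_p)x=O(r\|x\|)$.

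Finally, $r\le3c\sqrt\gamma$ implies $r\|x\|\le3c\sqrt q$. All error terms are therefore $O(cq)$. For small $c$,

$$U(\theta^+)-U(\theta)\le-\kappa q/2\le-\kappa\gamma\|x\|^2/2.\qquad∎$$

### B.3 Proof of Lemma 4

The claim holds at $t=0$. Fix $t\ge1$ and condition on all noise variables except $\xi_{t-1}$. Let $\mathcal B$ be the set of values of $\xi_{t-1}$ for which $t$ is settled, $\theta_t\in\mathcal C$, and $\eta_tS(\pi(\theta_t))>2+\delta$.

Suppose $\mathcal B$ is nonempty, and let $p=\pi(\theta_t)$ for one of its elements. The matrix $\Gamma=I-\eta_t\nabla^2\mathcal L(p)$ has a unit eigenvector $v$ with eigenvalue below $-(1+\delta)$. During the settled window each step has length $O(N^{-1/4})$. So every trajectory coming from $\mathcal B$ stays within $o(1)$ of $p$ on $[t,t+\ell]$.

At most $n$ eigenvalues of $\Gamma$ differ from $1$. We can therefore choose $\lambda\in[1+\delta/4,1+\delta/2]$ at distance at least $\delta/(16n)$ from the modulus of every eigenvalue. The quadratic form $H(d)=d^T(\Gamma^2-\lambda^2I)d$ satisfies

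$$H(\Gamma d)-\lambda^2H(d)=\|(\Gamma^2-\lambda^2I)d\|^2\ge\Big(\frac\delta{16n}\Big)^2\|d\|^2.$$

Take two elements of $\mathcal B$ whose difference is parallel to $v$, and let $d_s$ be the difference of their trajectories. The later noise cancels, so $d_{s+1}=(\Gamma+o(1))d_s$. For large $N$ this gives $H(d_{s+1})\ge\lambda^2H(d_s)$ throughout the window. Also $H(d_t)\ge\delta\|d_t\|^2$ and $H(d_{t+\ell})=O(1)$. Hence

$$\|d_t\|=O\big(\delta^{-1/2}(1+\delta/4)^{-\ell}\big).$$

So $\mathcal B$ meets each line parallel to $v$ in a set of diameter $O(N^\nu\delta^{-1/2}(1+\delta/4)^{-\ell})$. By Fubini's theorem, its probability is smaller than any power of $1/N$. A union bound over the $O(N)$ times completes the proof. ∎

### B.4 Proof of Theorem 2

**Choice of constants.** First choose $\zeta\in(0,1/2)$ so small that

$$\sqrt{(1-2\zeta)/L}-\sqrt{2\zeta/\varepsilon}\ge\sqrt{(1-\varepsilon)/L}.\tag{6}$$

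Next enlarge $R$, if necessary, so that

$$R\ge\|\theta_0\|\exp(70k\Lambda/\zeta).\tag{7}$$

Take $c,\kappa$ from Lemma 3, for $\mathcal K=M\cap\mathcal C$ and the learning rates of the run. Then choose $\delta\le1/2$ sufficiently small in terms of all these constants. Finally let $N\to\infty$, and work on the event of Lemma 4.

Call a settled time $t$ with $\|\theta_t\|\le R$ a *checkpoint*, and write $p=\pi(\theta_t)$. Every checkpoint satisfies $\eta_tS(p)\le2+\delta$. In particular $\eta_t\le\frac54\eta_{\max}$, so the next $\delta N$ steps belong to the run. Call a checkpoint *terminal* if $p$ is $\zeta$-balanced and $\eta_tS(p)>2-4\delta$.

**Step 1: a non-terminal checkpoint is followed by a settled time.** We claim that there is a settled $t'\in[t+\delta N/2,\,t+\delta N]$ such that

$$\mathcal L(\theta_s)\le\varepsilon\ \text{ for }t\le s\le t',\qquad\|\theta_{t'}\|\le(1+35k\delta/\zeta)\|\theta_t\|.\tag{8}$$

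During these $\delta N$ steps the learning rate grows by a factor of at most $1+\delta$. We choose a reference minimum $\theta^*$ as follows.

- If $\eta_tS(p)\le2-4\delta$, take $\theta^*=p$. Note that $(2-4\delta)(1+\delta)\le2-\delta$.
- Otherwise $p$ is not $\zeta$-balanced. Take the point with parameter $3\delta/\zeta$ on the curve of Lemma 1 through $p$. Lemma 2 gives $S(\theta^*)\le e^{-3\delta}S(p)$, and $(2+\delta)(1+\delta)e^{-3\delta}\le2-\delta$.

In both cases $\theta^*\in\mathcal K$, and $\eta_sS(\theta^*)\le2-\delta$ for all $s\in[t,t+\delta N]$. By (1),

$$\|\theta^*-p\|\le d:=7k\delta\|\theta_t\|/\zeta.$$

The number $d$ is bounded below independently of $N$, since $0\notin\mathcal K$. For small $\delta$ we have $3d\le c\sqrt\delta$.

Apply Lemma 3 with $\gamma=\delta$, and write $x_s=\theta_s-\pi(\theta_s)$. Initially $U(\theta_t)\le2d^2+o(1)$. As long as $\|\theta_s-\theta^*\|\le3d$,

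$$U(\theta_{s+1})\le U(\theta_s)-\tfrac{\kappa\delta}2\|x_s\|^2+O(N^{-\nu}).$$

The last terms sum to $o(1)$. By induction, $\|\theta_s-\theta^*\|^2\le4d^2+o(1)\le9d^2$ on the whole interval. Consequently $\mathcal L(\theta_s)=O(d^2)\le\varepsilon$ and $\|\theta_s\|\le\|\theta_t\|+5d$ there.

Summing the same inequality bounds $\sum_s\|x_s\|^2$, and hence $\sum_s\mathcal L(\theta_s)$, independently of $N$. So only $O(\sqrt N)$ times in the interval have loss above $N^{-1/2}$. Each of them prevents at most $\ell+1$ times from being settled. Since $\sqrt N\,\ell=o(N)$, the second half of the interval contains a settled time. This proves (8).

**Step 2: at a terminal checkpoint the target is $\varepsilon$-at the edge.** We have $K_t=K(p)+o(1)$, so $|\eta_tS_t-2|\le5\delta\le\varepsilon$.

Let $z$ be the vector of Definition 3 at $p$. Since $Q\preceq K(p)$, we have $\rho(K(p))\langle z,\hat y\rangle^2\ge(1-\zeta)/L$. The function $\rho$ is continuous on positive definite matrices. So for large $N$,

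$$z^TK_tz\ge(1-2\zeta)S_t,\qquad\rho(K_t)\langle z,\hat y\rangle^2\ge(1-2\zeta)/L.$$

Let $\Pi$ project onto the eigenvectors of $K_t$ with eigenvalues at least $(1-\varepsilon)S_t$. The first inequality gives $\|(I-\Pi)z\|^2\le2\zeta/\varepsilon$. Therefore

$$|\langle z,\hat y\rangle|\le\|\Pi\hat y\|+\sqrt{2\zeta/\varepsilon}.$$

Multiply by $\sqrt{\rho(K_t)}\le1$ and use (6). This gives $\rho(K_t)A_\varepsilon(K_t)\ge(1-\varepsilon)/L$.

**Step 3: conclusion.** Start at the checkpoint $t=0$, and apply Step 1 as long as the current checkpoint is not terminal. Each application advances time by at least $\delta N/2$, so there are at most $2\Lambda/\delta$ of them. By (7) and (8), the norm never exceeds

$$\|\theta_0\|(1+35k\delta/\zeta)^{2\Lambda/\delta}\le R.$$

Thus every new settled time is again a checkpoint. The process must stop, and it can stop only at a terminal checkpoint. With Step 2, this proves (A).

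If the last settled time is a checkpoint, then Step 1 forces it to be terminal. This proves (B).

At any checkpoint, $p$ is stable at $2\eta_t/(2+\delta)$. Apply Theorem 1(A) to $p$, with $\delta$ small enough that $(2/(2+\delta))^L\ge1-\varepsilon/2$. Since $\rho(K_t)=\rho(K(p))+o(1)$, this proves (C). ∎

### B.5 Proof of Theorem 3

Fix a layer $l$. Multiply it by $e^{-(L-1)s}$, and every other layer by $e^s$. The output is unchanged, and a layer multiplied by $t$ has its kernel multiplied by $t^{-2}$. So (1) holds with $Q=K^{(l)}$ and $k=L-1$. Lemma 2 uses only (1) and $0\preceq Q\preceq K$, so it applies to this curve. Lemmas 3 and 4 use only Assumption 2.

Call a minimum balanced if Definition 3 holds with $Q=K^{(l)}$ for every $l$. In Step 1 above, use the curve of a layer for which it fails. The arguments for (A) and (B) are then unchanged.

At a terminal checkpoint, $\|K_t^{(l)}\|\ge(1-\varepsilon)S_t/L$ for all $l$, provided $\zeta<\varepsilon$ and $N$ is large. Hence

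$$\frac{K_t^{(l)}}{S_t}\succeq\frac{1-\varepsilon}L\cdot\frac{K_t^{(l)}}{\|K_t^{(l)}\|}.$$

Summing over $l$ gives the matrix inequality. For the last claim, $\|\sum_jw_jK^{(j)}\|\ge w_l\|K^{(l)}\|$ for each $l$. So $\mathsf a(\sum_lw_lK^{(l)})\le\sum_l\mathsf a(K^{(l)})$. ∎

## Appendix C: Examples

### C.1 Verification of Assumption 2

**Linear and weight-normalized bodies.** By (4), every minimum has

$$S\ge\max\{\|a\|^2\|\Phi^T\Phi\|,\ \|y\|^2/\|a\|^2\}\ge\|\Phi^T\Phi\|^{1/2}\|y\|.$$

For the linear model with $X^TX\succ0$, this gives $S_{\min}>0$, and $K\succeq\|a\|^2\Phi^T\Phi\succ0$.

Now let $\Phi$ be a $C^\infty$ function of the normalized blocks that is never the zero matrix, for example because it includes a constant feature. Compactness of the spheres gives $S_{\min}>0$. By Sard's theorem, almost every $y$ is a regular value of $F$, which means $K\succ0$ on $M$.

**Rounded ReLU networks.** For any $\epsilon_0>0$, use the activation

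$$\varphi(z)_j=\tfrac12\Big(z_j+\sqrt{z_j^2+\epsilon_0\|z\|^2}\Big).$$

It is Lipschitz, positively homogeneous of degree one, and smooth away from $z=0$. It tends to ReLU as $\epsilon_0\to0$. It has no zeros on the unit sphere, so $\|\varphi(z)\|\ge c_0\|z\|$ for some $c_0\in(0,1]$.

Consider a bias-free fully-connected network with $L$ layers, with or without a linear last hidden layer. Assume all labels are nonzero, and ignore the factor $n^{-1/2}$. For input $x_i$, let $z_l$ and $h_l$ be the pre-activations and activations, with $h_0=x_i$. Let $g_l=\partial F_i/\partial z_l$, with $g_L=1$.

On $M$ no $z_l$ vanishes, since otherwise $F_i=0$. So $F$ is smooth near $M$, and Euler's identity gives $\langle g_l,z_l\rangle=y_i$. The diagonal entry

$$K_{ii}=\sum_{l=1}^L\|g_l\|^2\|h_{l-1}\|^2$$

is a sum of $L$ terms whose product is at least $\|x_i\|^2(c_0|y_i|)^{2(L-1)}$. The AM–GM inequality gives $S_{\min}>0$.

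Sard's theorem, applied on the open set where no $z_l$ vanishes, gives $K\succ0$ on $M$ for almost every $y$. If the inputs are linearly independent, this holds for every $y$ with nonzero entries. Indeed, the first-layer gradients $g_1(x_i)x_i^T$ are then linearly independent, because each $g_1(x_i)\ne0$.

### C.2 Optimality of the Constant for $L=2$

Take the linear model with $m=1$ and $\Phi^T\Phi=uu^T+\mu I$. Here $u$ and $y$ are unit vectors with $\langle u,y\rangle=\beta\in(0,1)$. At a minimum, $K=a^2\Phi^T\Phi+a^{-2}yy^T$. For $\mu=0$ its top eigenvalue is

$$\tfrac12\Big(a^2+a^{-2}+\sqrt{(a^2-a^{-2})^2+4\beta^2}\Big),$$

which is uniquely minimized at $a^2=1$. As $\mu\downarrow0$, the top eigenvector of the flattest minimum therefore tends to $(u+y)/\|u+y\|$. Its alignment tends to $(1+\beta)/2$, which is arbitrarily close to $1/2$.

### C.3 Proof of Proposition 2

Let the network be $f(x)=\sum_ja_j\max\{\langle w_j,x\rangle,0\}$, with $y_i=(-1)^i$. Each neuron is active on an arc of $n/2$ consecutive inputs. Put

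$$m_j=\sum_{i\in\text{arc}}(-1)^ix_i,\qquad m_j'=\sum_{i\in\text{arc}}x_i.$$

Summing the geometric series in the complex plane, with $n/2$ even, gives $\|m_j\|=1/\cos(\pi/n)$ and $\|m_j'\|=1/\sin(\pi/n)$. The angle between $w_j$ and $m_j'$ is at most $\pi/n$. Omitting the common normalization of $K$,

$$y^TKy=\sum_j\big(\langle w_j,m_j\rangle^2+a_j^2\|m_j\|^2\big)\le\frac{\|\theta\|^2}{\cos^2(\pi/n)},$$

$$\mathbf 1^TK\mathbf 1=\sum_j\big(\langle w_j,m_j'\rangle^2+a_j^2\|m_j'\|^2\big)\ge\frac{\|\theta\|^2\cos^2(\pi/n)}{\sin^2(\pi/n)}.$$

Since $\|y\|=\|\mathbf 1\|$, we obtain $\mathsf a(K)\le\sin^2(\pi/n)/\cos^4(\pi/n)\le4\pi^2/n^2$.

To fit the labels, choose a generic $w_0$, so that $\langle w_0,m_0\rangle\neq0$. Let $w_j$ be its rotation by $2\pi j/n$, and take $a_j=(-1)^j/(n\text{-independent scale }C)$ with $C=\langle w_0,m_0\rangle$, for $0\le j<n$. By rotational symmetry, $f(x_i)=(-1)^i\langle w_0,m_0\rangle/C=y_i$. ∎
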